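# Pacing Many Budgets from Unordered and Shifted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget management system usually turns historical data into a spend plan and then steers toward that plan. The known guarantees for this design compare the history with the campaign round by round, so they can be vacuous when the same traffic arrives at different times. We show that the timing of the data can be discarded, for any number of budgets, at only a polylogarithmic cost in worst-case regret.

In our model, $T$ requests with $K$ options each draw on $m$ budgets, and the algorithm has $N$ samples without time stamps. Requests and samples are drawn independently from arbitrary distributions, and an adversary may then edit and reorder them. The shift $W$ is the total size of the edits plus $T$ times the Wasserstein distance between the *pooled* distributions of the requests and the samples. Suppose that each option has bounded total cost, and utility at most a constant multiple of each cost it incurs. We prove three results. 1) A deterministic pacing algorithm respects all budgets and has regret $\widetilde O(\sqrt{mT}+T\sqrt{m/N}+W)$, where $\widetilde O$ hides powers of $\log(mKTN)$. 2) This is optimal up to those factors. 3) Already in unweighted matching, knowing the optimal value of every budget vector within $\eta$ can leave regret $\Omega(\sqrt m\,\eta)$, so value forecasts admit no such dimension-free guarantee.

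The algorithm does not need to know $W$. It observes each request in full after serving it, and it is not computationally efficient.

## 1 Introduction

An ad platform spends many budgets at once, on traffic whose value and price vary through the day. Without information about the future, even one budget cannot be paced with vanishing regret [3]. Kumar, Morgenstern and Schrijvers [14] analyzed the remedy used in practice: learn a *spend plan* from historical samples, and run a controller that follows it. They asked in which non-stationary settings such a system provably works, and treated episodic and slowly changing distributions.

Later work removed these structural assumptions and allowed the history to be inaccurate. Let round $t$ have distribution $Q_t$ in the campaign and $\widetilde Q_t$ in the history, and let $\mathcal W$ denote Wasserstein distance. Jiang, Li and Zhang [13] obtain regret $O(\sqrt T+\sum_t\mathcal W(Q_t,\widetilde Q_t))$ for a fixed number of budgets, given every $\widetilde Q_t$ in full. Balseiro et al. [4] obtain the same rate up to logarithms for one budget, given one sample from each $\widetilde Q_t$.

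Both results need the history to predict *when* each kind of request arrives. If the morning and the evening trade places, their bounds become linear in $T$, although the optimal allocation has not changed. A fixed allocation rule learned from the pooled samples is immune to reordering. However, it cannot correct its spending when values shift slightly. This leads to our question: *Can one algorithm tolerate arbitrary reordering and also degrade only linearly in distribution shift, with optimal use of samples and any number of budgets?*

We answer yes, up to logarithmic factors. We replace the round-by-round distance by $T\cdot\mathcal W(\frac1T\sum_tQ_t,\frac1T\sum_t\widetilde Q_t)$. This is never larger, and it can be zero when the round-by-round distance is linear in $T$.

### 1.1 Main Contributions

- **Pacing without time stamps.** Suppose each option has total cost at most one, and utility at most each of its nonzero costs. Then Algorithm 2, with unaffordable options declined, has regret $\widetilde O(\sqrt{mT}+T\sqrt{m/N}+W)$ against the hindsight optimum (Theorem 15). It posts its multipliers before seeing each request. The theorem rests on two components.
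  - **A convex forecast.** In Section 3 we use the samples to maintain a convex forecast of the remaining surplus whose error does not accumulate over rounds. The main tool is a Lipschitz hedge for the maximum of $K$ sequences (Lemma 11). Its Lipschitz constant is only polylogarithmic, which keeps powers of $m$ out of the coefficient of $W$.
  - **Pacing on the forecast.** In Section 4 we show that regularized dual re-solving turns this forecast into a regret bound.
- **Dense costs.** Suppose instead that an option can charge up to one unit to every budget, and each budget is at least $\rho T$. The same algorithm has expected maximum overspend $\widetilde O(\sqrt T+T/\sqrt N+W)$, and its regret is at most $1/\rho$ times that bound (Corollary 16). Here $m$ enters only through logarithms.
- **Lower bounds.** Each term of Theorem 15 is necessary, even with time stamps (Theorem 17). A factor $\log m$ on $W$ is also necessary (Lemma 18). If only the optimal value of each budget vector is forecast, a factor $\sqrt m$ on the forecast error is necessary (Lemma 7).

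Our upper bounds are statistical: we give no efficient way to compute the forecast. The algorithm knows $T$ and sees each request after serving it. In a second-price auction this means seeing the price after a loss as well, which the controllers of [4, 14] do not require.

### 1.2 Related Work

**Spend Plans.** The closest works are [4, 13, 14], discussed above. All three follow a spend plan. Stradi et al. [17] take the plan as given and study adversarial rewards and costs. Our controller is dual follow-the-regularized-leader, as in [4], with a forecast in place of the plan.

**Allocation from Few Samples.** Ghuge, Singla and Wang [12] obtain a $(1-\varepsilon)$-approximation for many large budgets from one sample per round. They also treat outliers and value augmentations. Faw, Singla and Wang [10] nearly optimize the budget requirement and allow fewer samples than rounds. These multiplicative guarantees allow unbounded values, which ours do not, but they do not cover a general shift between samples and requests. The rule of [10] ignores the online history, and Example 6 shows that such rules cannot degrade linearly in the shift. Under regularity assumptions, polylogarithmic regret is possible from one sample per round [11, 18].

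**Matching Requests to Predictions.** Given a predicted multiset of requests, one can match each arrival to a prediction with an online metric matching algorithm [5, 15] and copy the planned decision; see [16] for this idea in fair division. The resulting bound is the transport distance between the two multisets, times logarithms. In high dimension, two independent samples of size $T$ from the same distribution can be at transport distance $\Omega(T)$, so this does not give sublinear regret from samples.

**Techniques.** Proving martingale inequalities through explicit trading strategies is an established idea [6]. The two stable random choices in our hedge are truncated versions of the sparse vector technique and the exponential mechanism from differential privacy [9]. Asi et al. [1] combine those tools to switch rarely among experts. Lemma 9 is Zhang's covering argument [19].

## 2 Setting and Preliminaries

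There are $m$ budgets $B\in\mathbb R^m_+$ and $T$ rounds. A *request* $\gamma$ is a list of $K$ options $(r(j),c(j))\in[0,1]\times\mathbb R^m_+$, each a utility and a cost vector. The first option is $(0,0)$. In round $t$, request $\gamma_t$ arrives and one of its options is chosen. A strategy is *budget feasible* if its total cost never exceeds $B$.

A *pacing strategy* posts a multiplier vector $\mu_t$ before seeing $\gamma_t$, and selects the first option that maximizes $r(j)-c(j)\cdot\mu_t$. The *surplus* of a request is the convex function
$$f_\gamma(\mu)=\max_j\ \big(r(j)-c(j)\cdot\mu\big).$$

**Definition 1 (Bounded Setting).** A bounded setting consists of a compact convex set $\Lambda\subset\mathbb R^m_+$ and numbers $q\ge2$ and $D\ge1$. Write $\|\cdot\|$ for the $\ell_{q/(q-1)}$ norm. We require $\|\mu\|\le D$, $\|c\|_q\le1$ and $c\cdot\mu\le1$ for all $\mu\in\Lambda$ and all cost vectors $c$. The distance between two requests is
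$$\operatorname{dist}(\gamma,\gamma')=\max_j\Big(|r(j)-r'(j)|+\max_{\mu\in\Lambda}|(c(j)-c'(j))\cdot\mu|\Big),$$
and $\mathcal W$ is the associated 1-Wasserstein distance.

**Definition 2 (Standard Setting).** Every option $(r,c)$ has $\|c\|_1\le1$, and $r\le c_i$ whenever $c_i>0$. This is a bounded setting with $\Lambda=[0,1]^m$, $q=2$ and $D=\sqrt m$.

The second condition is the bounded rate of return assumed in [4, 13], after rescaling utilities. It covers assigning each impression to one of $m$ advertisers. It also covers a second-price auction with price $p\le1$ and value $v\le(1+\kappa)p$. There the winning option is $((v-p)^+/\kappa,\ p)$, and posting $\mu$ means bidding $v/(1+\kappa\mu)$.

**Definition 3 (Data and Shift).** Nature independently draws $T$ requests from $Q_1,\dots,Q_T$ and $N$ samples from $\widetilde Q_1,\dots,\widetilde Q_N$. An adversary sees all draws, may replace any of them, and then orders the requests arbitrarily. Replacing a request costs the distance to its replacement, and replacing a sample costs $T/N$ times that distance. The algorithm receives the final samples $\widetilde\gamma_1,\dots,\widetilde\gamma_N$ in advance and then faces the final requests $\gamma_1,\dots,\gamma_T$. The *shift* is
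$$W=T\cdot\mathcal W\Big(\tfrac1T\textstyle\sum_tQ_t,\ \tfrac1N\sum_i\widetilde Q_i\Big)+\mathbf E[\text{total replacement cost}].$$

Reordering is free, and corrupting a request completely costs at most 2.

**Definition 4 (Regret).** Let $\mathrm{OPT}$ be the utility of the best fractional allocation of $\gamma_1,\dots,\gamma_T$ within $B$. The regret of a strategy is $\mathbf E[\mathrm{OPT}-\text{utility}]$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.1 Outline of the Solution

We first explain why three simpler approaches fall short.

**Why a Spend Plan Is Not Enough.**

**Example 5.** There is one budget $B=T/2$, and each request can be bought at cost 1. The requests in one half of the campaign have utility $1$, and those in the other half have utility $1/2$. The samples are the same multiset, so $W=0$. A strategy that spends a preassigned amount $y$ in the first half has regret at least $(T/2-y)/2$ in one order and $y/2$ in the other. One of these is at least $T/8$.

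**Why a Fixed Rule Is Not Enough.** Fixed multipliers are known to be fragile under shift [4, 13]. Randomized fixed rules do not give a linear bound either.

**Example 6.** Let $T=3n$, $B=2n$ and $w=k/(2n)$ with $k\le n$, and let all costs be 1. The samples consist of $n$ requests with each of the utilities $\frac12-w$, $\frac12+w$ and $1$. The campaign has $n-j$ of the first kind and $n+j$ of the second, in random order, followed by the $n$ requests of utility 1. For $j=\pm k$, the shift is $W=k^2/n$.

Suppose a strategy buys $Y_-$ and $Y_+$ of the first two kinds, and let $Y=Y_-+Y_+$. Its utility is at most $\frac32n-\frac12|Y-n|+w(Y_+-Y_-)$, while $\mathrm{OPT}\ge\frac32n+w(n-2k)$. If its decisions ignore earlier requests, then $\mathbf EY_\pm=(n\pm j)\pi_\pm$ for probabilities $\pi_\pm$ that do not depend on $j$. Put $g=\pi_+-\pi_-$. For one sign of $j$ we have $\mathbf E|Y-n|\ge k|g|$, so the regret is at least
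$$\tfrac12k|g|+wn(1-g)-4wk\ \ge\ \tfrac12\sqrt{nW}-2W.$$

**Why Forecasting the Optimal Value Is Not Enough.** One could summarize the samples by an estimate of $\mathrm{OPT}(b)$, the hindsight optimum as a function of the budget vector. Errors in this summary can be amplified by a power of $m$.

**Lemma 7.** *Let $m=k^2$ with $k\ge2$, and let $T=m\eta$ for an integer $\eta$. There is a random unweighted matching instance with two properties. Any two realizations satisfy $|\mathrm{OPT}(b)-\mathrm{OPT}'(b)|\le\eta$ for all $b\ge0$. Every budget feasible strategy that knows only the law of the instance has regret at least $(\sqrt m/2-1)\eta$.*

*Proof.* Arrange $m$ advertisers, each with budget $\eta$, in $k$ layers of size $k$. Assigning an impression to an eligible advertiser has utility 1 and cost 1. In stage $\ell=1,\dots,k$, draw $i_\ell$ uniformly from layer $\ell$. For each other advertiser $i$ in that layer, send $\eta$ impressions eligible for $i$ and for all later layers. Also send $\eta$ impressions eligible only for later layers. Assigning these last impressions to $i_{\ell+1}$ shows that $\mathrm{OPT}\ge T-\eta$.

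By max-flow min-cut, $\mathrm{OPT}(b)=\min_A\big(\sum_{i\notin A}b_i+\mathrm{cov}(A)\big)$, where $\mathrm{cov}(A)$ counts the impressions eligible for some member of $A$. If $\ell$ is the last layer that meets $A$, then
$$\mathrm{cov}(A)=\eta\big((\ell-1)k+|A\cap\text{layer }\ell|-\mathbf 1\{i_\ell\in A\}\big).$$
This gives the first property.

Let $u_\ell=(1-1/k)^{k+1-\ell}$. Give layer $\ell$ the multiplier $u_\ell$ until stage $\ell$ starts. Then give $i_\ell$ the multiplier $0$ and the rest of the layer $u_{\ell+1}$. This is a martingale, and each impression of stage $\ell$ has surplus at most $1-u_{\ell+1}$. By Lemma 8 below, the expected utility is at most
$$k\eta\sum_\ell(u_\ell+1-u_{\ell+1})=T-k\eta(1-u_1)\le T-k\eta/2.\qquad\square$$

**Outline of the Solution using Hedges.** Pacing is easy if we know the remaining surplus $\sum_{u>t}f_{\gamma_u}$. In fact, any sequence of functions $R_t$ will do if it approximately satisfies three conditions:

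1. Each $R_t$ is convex.
2. $R_t\ge R_{t-1}-f_{\gamma_t}$.
3. $R_0\ge\sum_tf_{\gamma_t}$ and $R_T\le0$.

The obvious estimate, $\frac TN\sum_if_{\widetilde\gamma_i}-\sum_{u\le t}f_{\gamma_u}$, is not convex. We restore convexity by being optimistic. For each *path* of multipliers ending at $\mu$, we replace $f_\gamma(\mu)$ by a lower bound that is affine in each step of the path, which we call a *hedge*. We then maximize the estimate over paths. A path can be continued by a martingale without changing the expected estimate, and this yields the first two conditions. The third holds because the hedges are Lipschitz in the request and have low statistical complexity.

### 2.2 Preliminaries

#### 2.2.1 Duality

Weak duality gives $\mathrm{OPT}\le B\cdot\mu+\sum_tf_{\gamma_t}(\mu)$ for all $\mu\ge0$. The following online version is a standard information relaxation bound [8].

**Lemma 8.** *Let $(\mu_t)$ be a bounded nonnegative martingale in a filtration to which $(\gamma_t)$ and the choices of a budget feasible strategy are adapted. Then the strategy's expected utility is at most $B\cdot\mathbf E\mu_1+\mathbf E\sum_tf_{\gamma_t}(\mu_t)$.*

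*Proof.* If the choices are $(r_t,c_t)$, the utility is at most $\sum_tr_t+\mu_T\cdot(B-\sum_tc_t)$. Moreover $\mathbf E[\mu_T\cdot c_t]=\mathbf E[\mu_t\cdot c_t]$. $\square$

#### 2.2.2 Strong Convexity and Covering

Let $\psi(\mu)=\frac12\|\mu\|^2$, with conjugate $\psi^*(\theta)=\frac12\|\theta\|_q^2$. Both are differentiable, $\|\nabla\psi(\mu)\|_q=\|\mu\|$, and by [2]
$$\psi(\mu+u)\ge\psi(\mu)+\nabla\psi(\mu)\cdot u+\tfrac1{2q}\|u\|^2,\qquad\psi^*(\theta+u)\le\psi^*(\theta)+\nabla\psi^*(\theta)\cdot u+\tfrac q2\|u\|_q^2.\tag{1}$$

**Lemma 9** ([19])**.** *Let $\mathcal C$ be a finite set of vectors with $\|c\|_q\le1$, and let $\zeta>0$. Every $u\in\mathbb R^m$ can be encoded by a list of at most $q\|u\|^2/\zeta^2$ elements of $\pm\mathcal C$. The list determines a vector $\widehat u$ with $|c\cdot(u-\widehat u)|\le\zeta$ for all $c\in\mathcal C$.*

*Proof.* Start with $\theta=0$, and maintain $\widehat u=\nabla\psi^*(\theta)$. While some $c\in\pm\mathcal C$ has $c\cdot(u-\widehat u)>\zeta$, append $c$ to the list and add $\zeta c/q$ to $\theta$. The nonnegative quantity $\psi(u)+\psi^*(\theta)-\theta\cdot u$ starts at $\|u\|^2/2$. By (1), each step lowers it by at least $\zeta^2/(2q)$. $\square$

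#### 2.2.3 Empirical Processes

We use three standard facts [7]. Let $X_1,\dots,X_n$ be independent, let $\varsigma_i$ be independent random signs, and let $S=\sup_{g\in\mathcal G}|\sum_i(g(X_i)-\mathbf Eg(X_i))|$.

- *Symmetrization:* $\mathbf ES\le2\,\mathbf E\sup_g|\sum_i\varsigma_ig(X_i)|$.
- *Finite classes:* for finite $A\subset[-a,a]^n$, $\mathbf E\max_{z\in A}|\sum_i\varsigma_iz_i|\le a\sqrt{2n\ln(2|A|)}$.
- *Efron–Stein:* if $|g|\le a$ for all $g\in\mathcal G$, then $\operatorname{Var}S\le2na^2$.

## 3 Forecasting the Remaining Surplus

We work in any bounded setting, with the parameters
$$P=2mKTNqD,\qquad\epsilon=P^{-3},\qquad L=\lceil20\log_2P\rceil,$$
$$\sigma=\sqrt T+T/\sqrt N,\qquad\lambda=qL^8\sigma/D,\qquad n_1=\lceil20m^3D^4/\epsilon^4\rceil.$$
Note that $2^L$ exceeds each of $Tn_1$, $8D/\epsilon$ and $2K\max\{T,N\}$. This section proves the following theorem.

**Theorem 10.** *Algorithm 1 defines bounded, convex, lower semicontinuous functions $R_0,\dots,R_T$ on $\Lambda$, where $R_t$ depends only on the samples and on $\gamma_1,\dots,\gamma_t$. There is a random variable $\mathcal E\ge0$ such that:*

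*(a) $R_t\ge R_{t-1}-f_{\gamma_t}-CL^9/T$ for $1\le t\le T$;*

*(b) $R_0\ge\sum_tf_{\gamma_t}-\mathcal E$ and $R_T\le\mathcal E$;*

*(c) $\mathbf E[\mathcal E]\le C(L^9qD\sigma+L^5W)$.*

### 3.1 A Lipschitz Hedge

Call $\xi=(\xi_0,\dots,\xi_n)$ a *score sequence* if $n<2^L$, each $\xi_s\in[-1,1]^K$, and $\|\xi_{s+1}-\xi_s\|_\infty\le\epsilon$.

**Lemma 11.** *One can assign to every score sequence a probability vector $x(\xi_0,\dots,\xi_n)$ on $[K]$ so that*
$$h(\xi)=\max_j\xi_0(j)+\sum_{s<n}x(\xi_0,\dots,\xi_s)\cdot(\xi_{s+1}-\xi_s)$$
*has the following properties:*

*(a) $h(\xi)\le\max_j\xi_n(j)+20L\epsilon$;*

*(b) if $\xi,\xi'$ have the same length and $\max_s\|\xi_s-\xi'_s\|_\infty\le\delta$, then $|h(\xi)-h(\xi')|\le CL^5(\delta+\epsilon)$.*

Holding the initially best option forever gives (a) but not (b), because near ties at the start are unstable. Our rule repeatedly forgets its past choices, so that an unstable choice at a small scale has only a small effect.

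The rule uses two random devices. Let $\phi(u)=\min\{1,u^+\}^L$.

- $\mathrm{Trigger}(z,a,\Delta)$ watches a sequence of at most $2^L$ numbers $z_s$. At time $s$ it fires with probability $\phi((z_s-a)/\Delta)$, and it stops once it has fired. It cannot fire when $z_s\le a$, and it must fire when $z_s\ge a+\Delta$.
- $\mathrm{Pick}(z,a,\Delta)$ takes $z\in\mathbb R^K$ with $\min_jz(j)\le a$. It returns $j$ with probability proportional to the weight $\phi((a+\Delta-z(j))/\Delta)$. The total weight lies in $[1,K]$, and the returned $j$ has $z(j)<a+\Delta$.

**Lemma 12.** *If two valid inputs $z,z'$ to either device differ by at most $\delta$ in each entry, the outputs can be coupled to differ with probability at most $6L\delta/\Delta$.*

*Proof.* Since $u^{L-1}\le2(u^L+2^{-L})$ on $[0,1]$, corresponding values $g,g'$ of $\phi$ satisfy
$$|g-g'|\le\tfrac{2L\delta}{\Delta}\big(\max\{g,g'\}+2^{-L}\big).$$

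For Trigger, use a shared uniform variable at each time. Let $\pi_s$ be the probability that neither copy fires before $s$. Then $\sum_s\pi_s\max\{g_s,g'_s\}\le1$. So the outputs differ with probability $\sum_s\pi_s|g_s-g'_s|\le4L\delta/\Delta$.

For Pick, let $Z,Z'\ge1$ be the total weights. The total variation distance is at most
$$\frac{\sum_j|g_j-g'_j|}{\max\{Z,Z'\}}\le\frac{2L\delta}{\Delta}\cdot\frac{Z+Z'+1}{\max\{Z,Z'\}}\le\frac{6L\delta}\Delta.\qquad\square$$

*Proof of Lemma 11.* Define the *gap* of an option, its *record*, and the smallest record:
$$d_s(j)=\max_i\xi_s(i)-\xi_s(j),\qquad\bar d_s(j)=\max_{u\le s}d_u(j),\qquad\nu_s=\min_j\bar d_s(j).$$
All three lie in $[0,2]$ and move by at most $2\epsilon$ per step. The sequence $\nu_s$ is nondecreasing, and $\nu_0=0$.

We describe a randomized trader who holds one option during each step $s\to s+1$, chosen using $\xi_0,\dots,\xi_s$. We let $x(\xi_0,\dots,\xi_s)$ be the law of that option. A *trade* buys an option $j$ at some time $s$ and sells it at a later time $s'$, for a *profit* of $d_{s'}(j)-d_s(j)$. By the definition of the gaps,
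$$\max_j\xi_n(j)-h(\xi)=\mathbf E[\text{total profit}].\tag{2}$$
It suffices to show that the expected profit is almost nonnegative and almost Lipschitz.

*Epochs.* For $k\ge0$, put
$$\Delta_k=2\epsilon\,4^k,\qquad w_k=5L\Delta_k,\qquad\alpha_k=1-k/L.$$
Let $\tau_0=0$. For $k\ge1$, let $\tau_k$ be the firing time of an independent $\mathrm{Trigger}(\nu,w_k,\Delta_k)$ run from time 0, with $\tau_k=\infty$ if it never fires. If $k\ge1$ and $\tau_k$ is finite, then $w_k<\nu_{\tau_k}<w_k+2\Delta_k$. Hence $\tau_k<\tau_{k+1}$ whenever $\tau_{k+1}$ is finite. Also $\tau_k=\infty$ for $k\ge L$, since then $w_k>2$.

Epoch $k$ runs from $\tau_k$ to $\min\{\tau_{k+1},n\}$. Write $w=w_k$ and $\Delta=\Delta_k$. For $s<\tau_{k+1}$ we have $\nu_s<4w+4\Delta\le5w$.

*Trades.* In epoch $k$ the trader makes the following trades in order.

- **A.** With probability $\alpha_k$, buy $j=\mathrm{Pick}(\bar d_s,\,w+2\Delta,\,\Delta)$ and sell on $\mathrm{Trigger}(d(j),\,4w-\Delta,\,\Delta)$. Otherwise skip this trade.
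- **B.** Buy $j=\mathrm{Pick}(d_s,\,0,\,\Delta)$ and sell on $\mathrm{Trigger}(d(j),\,6w,\,\Delta)$.
- **C.** Repeatedly buy $j=\mathrm{Pick}(\bar d_s,\,5w,\,\Delta)$ and sell on $\mathrm{Trigger}(d(j),\,6w,\,\Delta)$.

Here $s$ is the time of purchase. The first purchase is at $\tau_k$, and each later one is at the time of the preceding sale. A sale trigger starts one step after its purchase. At the end of the epoch any open position is sold, and the epoch makes no further purchase. All devices use fresh randomness.

Each Pick has a valid input, by the bounds on $\nu$ above and because some gap is always zero. Each purchase and sale occurs at a gap in $[0,7w]$. Let $\Pi_k$ be the profit of epoch $k$, with $\Pi_k=0$ if the epoch is empty or never starts. Note that $\Pi_k$ depends on earlier randomness only through $\tau_k$ and $\tau_{k+1}$.

*Property (a).* Trade B buys at a gap below $\Delta$. Each trade C buys at a gap below $5w+\Delta$, right after a sale at a gap above $6w$. Gaps are nonnegative, so trades B and C together earn at least $-\Delta$.

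Trade A buys an option whose gap and record are below $w+3\Delta$. If $\tau_{k+1}$ is finite, then every record exceeds $4w$ at that time. The option's gap therefore exceeds $4w$ at some time in $(\tau_k,\tau_{k+1}]$, and it is sold at a gap above $4w-\Delta$.

Put $\alpha_{-1}=1+1/L$, and note that $\alpha_kw_k+5\Delta_k=\alpha_{k-1}w_k$. Conditionally on all the $\tau$'s, each epoch with finite $\tau_k$ has expected profit at least
$$\alpha_kw_{k+1}\mathbf 1\{\tau_{k+1}<\infty\}-\alpha_{k-1}w_k.$$
These bounds telescope to $-\alpha_{-1}w_0\ge-20L\epsilon$. With (2), this proves (a).

*Few trades per epoch.* Condition on $\tau_k$ and $\tau_{k+1}$. The weights used in trade C are nonincreasing in time. Let $e(j)$ be the first time at which the weight of $j$ is zero, or $\infty$ if there is none. Call a purchase of $j$ in trade C *good* if the options $i$ with $e(i)\le e(j)$ carry at least half of the current weight. Each such purchase is good with conditional probability at least $1/2$.

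Suppose a good purchase is followed by another purchase in the same epoch. Then $j$ was sold at a gap above $6w$, so its weight is zero, and the total weight has at least halved. The total weight lies in $[1,K]$ at each purchase, so this happens at most $L$ times. By Hoeffding's inequality, the epoch has more than $12L+2$ trades with probability at most
$$\Pr[\mathrm{Bin}(12L,\tfrac12)\le L]\le e^{-4L}.$$
Let $\Pi_k^0$ be the profit of the first $12L+2$ trades. There are at most $n$ trades, so $\mathbf E|\Pi_k-\Pi_k^0|\le2ne^{-4L}\le2\epsilon$. Also $|\Pi^0_k|\le CLw_k$.

*Property (b).* The gaps, records and smallest records of $\xi$ and $\xi'$ differ by at most $2\delta$. Fix $k$. Use Lemma 12 to couple $\tau_k$, $\tau_{k+1}$, and then the picks and sales of the first $12L+2$ trades of epoch $k$, for as long as they agree. Use the same coin for trade A. There are $O(L)$ devices, so the coupling fails with probability at most $CL^2\delta/\Delta_k$.

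If the coupling succeeds, the two values of $\Pi_k^0$ differ by at most $CL\delta$. Their expectations therefore differ by at most
$$CL\delta+CLw_k\cdot L^2\delta/\Delta_k\le CL^4\delta.$$
Sum over $k<L$, add the truncation errors, and apply (2). $\square$

### 3.2 The Forecast

A *path* is a sequence $\omega=(y_0,\dots,y_n)$ in $\Lambda$ with $n\le Tn_1$ and $\|y_{s+1}-y_s\|\le\epsilon$. For a request $\gamma$, the numbers $\xi_s(j)=r(j)-c(j)\cdot y_s$ form a score sequence. Let $h_\omega(\gamma)=h(\xi)$. By Lemma 11,
$$h_\omega(\gamma)\le f_\gamma(y_n)+20L\epsilon,\qquad|h_\omega(\gamma)-h_\omega(\gamma')|\le CL^5(\operatorname{dist}(\gamma,\gamma')+\epsilon).\tag{3}$$
Comparing with the zero score sequence gives $|h_\omega|\le CL^5$. If $n=0$, then $h_\omega(\gamma)=f_\gamma(y_0)$.

Paths that oscillate often can overfit the samples, so we penalize them. For $i=0,\dots,L$, let $\epsilon_i=2D\,2^{-i}$, and define the *skeleton* $a^i$ as follows. Set $a^i_0=y_0$. Update $a^i_s=y_s$ if $\|y_s-a^i_{s-1}\|>\epsilon_i$, and otherwise keep $a^i_s=a^i_{s-1}$. Thus $\|y_s-a_s^i\|\le\epsilon_i$ for all $s$, and $a^0$ is constant. Let $k_i$ be the number of updates, and put
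$$V(\omega)=\sum_{i=0}^L\epsilon_i^2(1+k_i),\qquad M(\omega)=-\sum_{i=0}^L\sum_{s<n}\nabla\psi(a^i_s)\cdot(y_{s+1}-y_s).$$

For each $i$, split the inner sum at the update times. By (1), the stretch from $u$ to $u'$ contributes at least $\psi(y_u)-\psi(y_{u'})+\frac1{2q}\|y_{u'}-y_u\|^2$ to $M$. So level $i$ contributes at least $\frac1{2q}\epsilon_i^2k_i-\frac12D^2$, and
$$M(\omega)\ge\frac{V(\omega)}{2q}-3LD^2.\tag{4}$$

> **Algorithm 1: HedgedForecast**
>
> **Input:** samples $\widetilde\gamma_1,\dots,\widetilde\gamma_N$ and past requests $\gamma_1,\dots,\gamma_t$.
>
> 1. For each path $\omega$, let $G_t(\omega)=\frac TN\sum_ih_\omega(\widetilde\gamma_i)-\sum_{u\le t}h_\omega(\gamma_u)-\lambda M(\omega)$.
> 2. Let $\overline R_t(\mu)$ be the supremum of $G_t(\omega)$ over paths with at most $tn_1$ steps that end at $\mu$.
> 3. Return $R_t$, the largest convex lower semicontinuous function below $\overline R_t$.

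Both $h_\omega$ and $M$ are affine in each new step. So appending a point $y$ to a path $\omega$ that ends at $y_n$ changes $G_t$ by $g\cdot(y-y_n)$, where $g$ does not depend on $y$ and
$$\|g\|_q\le\Gamma:=2T+\lambda(L+1)D\le CqL^9T.\tag{5}$$

*Proof of Theorem 10(a).* Let $\omega$ be a path with at most $(t-1)n_1$ steps that ends at $\mu$. Let $Y$ be a finitely supported random point of $\Lambda$ with mean $\mu$. We extend $\omega$ to a random path ending at $Y$ by revealing $Y$ slowly.

Put $\theta=\epsilon/(4D^2)$ and $k=\lceil m^2/(\theta\epsilon)^2\rceil$. For each coordinate $i$, draw $k$ signs with conditional mean $\theta Y_i$, all independent given $Y$. Reveal the signs one at a time, and let $z_s$ be the conditional mean of $Y$ after $s$ signs. This is a martingale in $\Lambda$ that starts at $\mu$.

By Bayes' rule, a sign $S$ for coordinate $i$ moves the current mean $z$ by
$$\frac{S\theta\,\mathbf E[(Y-z)Y_i\mid\text{earlier signs}]}{1+S\theta z_i}.$$
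This has norm at most $4\theta D^2=\epsilon$. The conditional mean minimizes squared error, so comparing it with the rescaled average of the signs shows that each coordinate of $z_{mk}-Y$ has mean square at most $1/(k\theta^2)$. Hence $\mathbf E\|z_{mk}-Y\|\le\epsilon$.

Append $z_1,\dots,z_{mk}$ to $\omega$, and then walk straight to $Y$ in steps of length at most $\epsilon$. This adds at most $mk+\lceil2D/\epsilon\rceil\le n_1$ steps. By (5), the martingale steps leave $G_t$ unchanged in expectation, and the straight walk lowers it by at most $\Gamma\epsilon$ in expectation. With (3),
$$\mathbf E\,\overline R_t(Y)\ge G_t(\omega)-\Gamma\epsilon\ge G_{t-1}(\omega)-f_{\gamma_t}(\mu)-(\Gamma+20L)\epsilon.$$

Take the supremum over $\omega$ and the infimum over $Y$. The left side becomes the convex envelope of $\overline R_t$ at $\mu$. The right side is at least $R_{t-1}(\mu)-f_{\gamma_t}(\mu)-CL^9/T$. This lower bound is lower semicontinuous in $\mu$, so it also holds for the lower semicontinuous hull of the envelope, which is $R_t$. $\square$

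*Proof of Theorem 10(b).* Define
$$\mathcal E=\sup_\omega\Big\{\Big|\frac TN\sum_ih_\omega(\widetilde\gamma_i)-\sum_{t=1}^Th_\omega(\gamma_t)\Big|-\lambda M(\omega)\Big\}.$$
Then $R_T\le\overline R_T\le\mathcal E$. A path with no steps has $M=0$ and $h_\omega(\gamma)=f_\gamma(y_0)$. Hence $\mathcal E\ge0$, and $R_0=\frac TN\sum_if_{\widetilde\gamma_i}\ge\sum_tf_{\gamma_t}-\mathcal E$. $\square$

### 3.3 Uniform Convergence of Hedges

**Lemma 13.** *Let $X_1,\dots,X_n$ be independent requests, with $n\le\max\{T,N\}$. Then*
$$\mathbf E\,\sup_\omega\frac{\big|\sum_i(h_\omega(X_i)-\mathbf Eh_\omega(X_i))\big|^2}{V(\omega)}\le CqL^{16}n.$$

*Proof.* Fix $v\ge1$, and let $\Omega_v$ be the set of paths with $V(\omega)\le v$. Condition on the $X_i$, and let $\mathcal C$ be the set of their at most $nK$ cost vectors. Call two paths *$\zeta$-close* if they have the same length and $|c\cdot(y_s-y'_s)|\le\zeta$ for all $s$ and all $c\in\mathcal C$.

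We claim that for $\zeta\in[\epsilon,1]$, the set $\Omega_v$ splits into at most $\exp(CqL^3v/\zeta^2)$ classes of mutually $\zeta$-close paths. Let $\ell\le L$ be the least index with $\epsilon_\ell\le\zeta/4$. Then $\epsilon_i>\zeta/8$ for $i\le\ell$, and $y_s$ is within $\zeta/4$ of
$$y_0+\sum_{i=1}^\ell(a_s^i-a_s^{i-1}).$$
The $i$-th summand has norm at most $3\epsilon_i$, and it is constant on each of at most $1+k_i+k_{i-1}$ time intervals.

Encode the length of the path and the endpoints of these intervals. Using Lemma 9 with accuracy $\zeta/(4(L+1))$, also encode $y_0$ and the value on each interval. A time or an element of $\pm\mathcal C$ takes $O(L)$ bits. An interval at level $i$ therefore takes at most $CqL^3\epsilon_i^2/\zeta^2$ bits, and the whole code takes at most $CqL^3v/\zeta^2$ bits. The code determines every $c\cdot y_s$ within $\zeta/2$, which proves the claim.

Now use chaining over the scales $\zeta=2^{-j}\in[\epsilon,1]$. Choose a representative of each class, and let $\omega_j$ be the representative of $\omega$ at scale $2^{-j}$. Write $h_\omega$ as the sum of $h_{\omega_0}$, the links $h_{\omega_j}-h_{\omega_{j-1}}$, and a remainder. By Lemma 11(b), on the $X_i$ the term at scale $2^{-j}$ is bounded by $CL^52^{-j}$, and the remainder by $CL^5\epsilon$. The term at scale $2^{-j}$ ranges over at most $\exp(CqL^3v4^j)$ functions.

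There are at most $L$ scales. By symmetrization and the finite class bound, the variable
$$S_v=\sup_{\omega\in\Omega_v}\Big|\sum_i(h_\omega(X_i)-\mathbf Eh_\omega(X_i))\Big|$$
has $\mathbf ES_v\le CL^6\sqrt{qL^3vn}$. By Efron–Stein, $\operatorname{Var}S_v\le CL^{10}n$. So $\mathbf ES_v^2\le CqL^{15}vn$.

Every path has $4D^2\le V(\omega)\le6D^22^L$. The supremum in the lemma is thus at most the sum of $2S_v^2/v$ over $O(L)$ dyadic values of $v$. $\square$

*Proof of Theorem 10(c).* In the definition of $\mathcal E$, first undo the adversary's replacements. Next replace the two sums by their expectations. Finally, compare those expectations through an optimal coupling of the pooled distributions.

By (3), the first and last steps together cost at most $CL^5(W'+T\epsilon)$, uniformly in $\omega$. Here $W'$ is the Wasserstein term of Definition 3 plus the realized replacement cost, so $\mathbf EW'=W$.

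For the middle step, apply Lemma 13 to the original requests and to the original samples. This step costs at most $Z\sqrt{V(\omega)}$, where $\mathbf EZ^2\le CqL^{16}\sigma^2$. By (4),
$$Z\sqrt V-\lambda M\le Z\sqrt V-\frac{\lambda V}{2q}+3\lambda LD^2\le\frac{qZ^2}{2\lambda}+3\lambda LD^2.$$
With $\lambda=qL^8\sigma/D$, the right side has expectation at most $CL^9qD\sigma$. $\square$

## 4 Pacing using the Forecast

The controller posts the multiplier that minimizes a regularized forecast of the dual objective. As stated, it may overspend. We enforce the budgets afterwards.

> **Algorithm 2: ForecastPacing**
>
> **Input:** budgets $B$, horizon $T$, samples. Set $b_0=B$. For $t=1,\dots,T$:
>
> 1. Obtain $R_{t-1}$ from Algorithm 1.
> 2. Post $\mu_t=\arg\min_{\mu\in\Lambda}\big(b_{t-1}\cdot\mu+R_{t-1}(\mu)+\lambda\psi(\mu)\big)$.
> 3. Let $(r_t,c_t)$ be the option selected at $\mu_t$, and set $b_t=b_{t-1}-c_t$.
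> 4. Observe $\gamma_t$.

**Lemma 14.** *In any bounded setting and for every realization,*
$$\sum_tr_t+\min_{\mu\in\Lambda}b_T\cdot\mu\ \ge\ \mathrm{OPT}-2\mathcal E-CL^9qD\sigma.$$

*Proof.* Let $U_t(\mu)=\sum_{u\le t}r_u+b_t\cdot\mu+R_t(\mu)+\lambda\psi(\mu)$. Since $R_{t-1}$ is convex and $\mu_t$ minimizes $U_{t-1}$, inequality (1) gives
$$U_{t-1}(\mu)\ge\min U_{t-1}+\tfrac{\lambda}{2q}\|\mu-\mu_t\|^2.$$
The functions $f_{\gamma_t}(\mu)$ and $r_t-c_t\cdot\mu$ are 1-Lipschitz and agree at $\mu_t$. By Theorem 10(a),
$$U_t(\mu)\ge U_{t-1}(\mu)-2\|\mu-\mu_t\|-CL^9/T.$$
Together these give $\min U_t\ge\min U_{t-1}-2q/\lambda-CL^9/T$.

By Theorem 10(b) and weak duality, $\min U_0\ge\mathrm{OPT}-\mathcal E$. Theorem 10(b) also gives
$$\min U_T\le\sum_tr_t+\min_{\mu\in\Lambda}b_T\cdot\mu+\mathcal E+\tfrac12\lambda D^2.$$
Sum over the rounds, and use $2qT/\lambda\le2D\sigma$ and $\lambda D^2=L^8qD\sigma$. $\square$

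**Putting Everything Together.** To respect the budgets, run Algorithm 2 but decline any selected option that the true remaining budgets cannot cover. The internal vector $b_t$ is updated as though the option had been taken. In a second-price auction, this amounts to capping the bid at the remaining budget.

**Theorem 15 (Main Theorem).** *In the standard setting, with data as in Definition 3, this strategy is budget feasible and has regret at most*
$$C\log^9(2mKTN)\Big(\sqrt{mT}+T\sqrt{m/N}\Big)+C\log^5(2mKTN)\,W.$$
*It uses no time stamps and no knowledge of $W$.*

*Proof.* The true remaining budgets are always at least $b_t$. Suppose the option of round $t$ is declined because of budget $i$. Then $c_{t,i}>0$ and $b_{t,i}<0$, and the utility lost is $r_t\le c_{t,i}$. The sum of $c_{t,i}$ over the rounds with $b_{t,i}<0$ is at most $1+(-b_{T,i})^+$. So the true utility is at least
$$\sum_tr_t-\sum_i(-b_{T,i})^+-m=\sum_tr_t+\min_{\mu\in[0,1]^m}b_T\cdot\mu-m.$$
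Apply Lemma 14 and Theorem 10(c) with $q=2$ and $D=\sqrt m$. If $m\le T$, the extra term $m$ is at most $\sqrt{mT}$. Otherwise the bound is trivial, because $\mathrm{OPT}\le T$. $\square$

The models of [14] are special cases, provided prices and value-to-price ratios are bounded. With $n$ samples from each of $E$ equal episodes, we have $N=nE$ and $W=0$, so the regret is $\widetilde O(\sqrt T+T/\sqrt{nE})$. This remains true if the episodes are permuted or interleaved. For moving distributions, $N$ samples from uniformly random rounds give regret $\widetilde O(\sqrt T+T/\sqrt N)$ at any speed of movement. In both cases a shift adds only $\widetilde O(W)$.

A different choice of $\Lambda$ handles options that charge all budgets at once, with no bound on the rate of return. In this case we allow overspending.

**Corollary 16.** *Suppose utilities lie in $[0,1]$, cost vectors lie in $[0,1]^m$, and $B_i\ge\rho T$ for all $i$, where $0<\rho\le1$. Measure the shift $W$ with the distance $\max_j(|r(j)-r'(j)|+\|c(j)-c'(j)\|_\infty)$. Let $X$ be the largest overspend of any budget. Then Algorithm 2, run on rescaled inputs, has*
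$$\mathbf EX\le\widetilde O(\sigma+W)\qquad\text{and}\qquad\text{regret}\le\widetilde O(\sigma+W)/\rho,$$
*where $\widetilde O$ hides only powers of $\log(2mKTN)$.*

*Proof.* Multiply utilities by $\rho/2$, and divide costs and budgets by 3. This gives a bounded setting with $\Lambda=\{\mu\ge0:\|\mu\|_1\le3\}$, $q=\max\{2,\ln m\}$ and $D=3$, whose shift is at most $W$.

Let $U$ be the utility in the original units. Lemma 14 gives $\frac\rho2U-X\ge\frac\rho2\mathrm{OPT}-\mathcal R$, where $\mathbf E\mathcal R=\widetilde O(\sigma+W)$ by Theorem 10(c). Hence $\mathrm{OPT}-U\le2\mathcal R/\rho$.

Scaling the allocation down by $1+X/(\rho T)$ makes it feasible, so $U\le\mathrm{OPT}+X/\rho$. Substituting this gives $X\le2\mathcal R$. $\square$

## 5 Lower Bounds

The bounds in this section hold in the standard setting. They apply to all budget feasible strategies, including randomized ones that see each request before choosing.

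**Theorem 17.** *Let $T\ge2m$, $N\ge1$ and $W\ge0$. Every strategy has regret*
$$\Omega\Big(\min\big\{T,\ \sqrt{mT}+T\sqrt{m/N}+W\big\}\Big)$$
*on some instance with $K=2$ and shift at most $W$. This holds without edits or reordering, and even if each sample is labelled with the round it came from.*

*Proof.* Let $n=\lfloor T/(2m)\rfloor$, so that $mn\ge T/4$, and set every budget to $n$. Each request can be bought for one unit of a single budget. First come $n$ requests of utility $1/2$ for every budget. Then, for each budget $i$, come $n$ requests whose utility is independently $1$ with probability $\theta_i$ and $0$ otherwise. Any remaining rounds are worthless. Each sample comes from a uniformly random round of a historical campaign of the same form.

Let $X_i\sim\mathrm{Bin}(n,\theta_i)$ count the requests of utility 1 for budget $i$. Let $u_i$ be the part of budget $i$ left after the first block. The regret on budget $i$ is at least
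$$\tfrac12(n+X_i)-\tfrac12(n-u_i)-\min\{u_i,X_i\}=\tfrac12|X_i-u_i|.$$

*Noise.* Take all $\theta_i=1/2$, in both the history and the campaign. Then $u_i$ is independent of $X_i$, so $\mathbf E|X_i-u_i|=\Omega(\sqrt n)$. The regret is $\Omega(\sqrt{mT})$.

*Sampling.* Take $\theta_i=\frac12\pm\delta$ with independent random signs, in both the history and the campaign, where $\delta=\frac14\min\{1,\sqrt{m/N}\}$. Flipping one sign changes the law of the samples by Kullback–Leibler divergence at most $\frac N{2m}\cdot16\delta^2\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Hence $\mathbf E|X_i-u_i|\ge\mathbf E|n\theta_i-u_i|\ge n\delta/2$, and the regret is $\Omega(T\delta)$.

*Shift.* Take $\theta_i=\frac12$ in the history. In the campaign, take $\theta_i=\frac12\pm\delta$ with random signs, where $\delta=\min\{\frac14,W/T\}$. The shift is at most $mn\delta\le W$. The samples say nothing about the signs, so $\mathbf E|X_i-u_i|\ge n\delta$, and the regret is $\Omega(T\delta)$. $\square$

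The coefficient of $W$ in Theorem 15 cannot be made constant. The following instance is the classical one for online matching on a uniform metric [15]. Write $H_m=\sum_{k\le m}1/k$.

**Lemma 18.** *Let $m\ge2$, $K=m+1$ and $N=T=mn$. Every strategy has regret at least $(H_m-1)W$ on some instance with shift at most $W=n/(2H_m)$.*

For fixed $m$ and large $n$, this $W$ dominates the other two terms of Theorem 15.

*Proof.* Let $w=1/(2H_m)$, and set every budget to $n$. A request can be charged one unit to any one budget. A request of type $i$ has utility $\frac12$ on budget $i$ and $\frac12-w$ on the others. A request of type 0 has utility $\frac12-w$ on all budgets.

The samples are $n$ requests of each type $1,\dots,m$. The campaign has $n$ requests of type 0, followed by $n$ requests of each of $m-1$ distinct types, drawn in uniformly random order. The shift is at most $nw=W$, and $\mathrm{OPT}=T/2-W$.

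Let $u_k=w(H_k-1)$. While $k$ of the types $1,\dots,m$ are unseen, give their budgets the multiplier $u_k$. When one of them appears, freeze its multiplier at $u_{k-1}+w$. Since $u_k=u_{k-1}+w/k$, this is a martingale, and the multipliers always sum to $mu_m$. Since $u_1=0$, the frozen multipliers alone sum to $mu_m$ at the end.

A request of type 0 has surplus $\frac12-w-u_m=0$. Every other request has surplus $\frac12$ minus the frozen multiplier of its type. By Lemma 8, the expected utility is at most
$$nmu_m+n\big(\tfrac{m-1}2-mu_m\big)=\tfrac T2-\tfrac n2=\tfrac T2-H_mW.\qquad\square$$
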